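# What One Value Function Buys a Theorem Prover: A Sharp Accuracy–Budget Law for Statistical Provability

Claude

*Autonomous unpublished manuscript*

## Abstract

The statistical provability theory of Sonoda, Akiyama, and Uezato trains one value function for each of $B$ horizons. Practical provers often have a single, coarse estimate of the remaining proof length. We ask how much test-time budget is needed to recover the optimal statistical provability when the $B$ regressions are pooled into one, with uniform error $\varepsilon$. We answer this for cumulative calculi, in which proof steps only add hypotheses, as in forward chaining, tableaux, and DPLL. With $n$ candidate rules, the optimal budget is
$$n^{(1+o(1))\,\log B/\log(1/\varepsilon)}.$$
A deterministic prover attains this budget when horizons are pooled log-uniformly. No prover and no other pooling improves the leading constant of the exponent. We also determine the cost of greedy proving: it can be $2^n$ until $\varepsilon$ falls to order $1/\log B$, and its exponent is suboptimal whenever $\varepsilon$ is a fixed negative power of $\log B$. Under a syndrome-decoding assumption, the lower bound extends to provers that can read the verifier's code.

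## 1. Introduction

Learned theorem provers decide where to search by estimating how hard each open goal is. These estimates are usually coarse. Polu et al. (2022) predict proof size with eleven buckets, and LEVER predicts proof cost with seven logarithmic bins (Jain et al., 2026).

Sonoda et al. (2026) proposed a framework for analyzing such systems. They model proof search as a deterministic reachability MDP and study *statistical provability*, the probability of finding a verified proof within a budget on a given workload. Their prover regresses on the optimal value at each horizon $t=1,\dots,B$ and then acts greedily. In a deterministic MDP that value is the indicator $\mathbf 1[L^*\le t]$, where $L^*$ is the shortest proof length. Uniform error below $1/2$ at every horizon therefore amounts to knowing $L^*$ exactly.

This leaves a basic question open: *if the prover has one approximate value function instead of $B$ exact ones, how much extra budget does it need to prove the same theorems?* The natural single target is the average of the depth-wise values over a random horizon. It can be learned from the same binary labels by discarding the horizon index.

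In a general MDP, one wrong move can destroy provability. This is why the bound of Sonoda et al. involves the learned prover's own proof length rather than $L^*$. Many proof systems have a property that the MDP abstraction forgets: a step only adds hypotheses, and extra hypotheses never lengthen the shortest proof. A wrong step then wastes work, possibly by duplicating a goal, but it creates no dead end. We show that this structure leads to a sharp law.

**Contributions.**

- We give a prover that turns an $\varepsilon$-accurate pooled value into a proof of every theorem with $L^*\le B$, using $n^{(1+o(1))\log B/\log(1/\varepsilon)}$ calls.
- We prove a matching lower bound for all adaptive randomized provers and all distributions over horizons. It also determines what any $M$ of the $B$ exact depth-wise functions are worth.
- We determine the corresponding exponent for greedy proving.
- We extend the lower bound, conditionally, to theorems whose verifier is a public polynomial-time program.

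## 2. Proof Search in Cumulative Calculi

**Instances.** An instance has a finite set $U$ of formulas. A *goal* is a set $\Gamma\subseteq U$ of hypotheses to be refuted. The instance specifies an initial goal $\Gamma_0$, an upward-closed family of *closed* goals, and at most $n$ *rules*.

A rule consists of an upward-closed domain of goals and one or two sets $\Delta_b\subseteq U$. It applies to $\Gamma$ if $\Gamma$ lies in its domain and contains none of the sets $\Delta_b$. Its subgoals are the sets $\Gamma\cup\Delta_b$. We call such a system a *cumulative calculus*.

Forward chaining uses unary rules whose domains require the premises. A tableau step on a disjunction is a binary rule. So is a classical cut on a retrieved lemma $\varphi$, with $\Delta_1=\{\varphi\}$ and $\Delta_2=\{\neg\varphi\}$. Unrestricted splits on variables give DPLL, or equivalently tree-like resolution.

**Proofs and values.** A verifier call tries one rule, or the action `close`, on one goal. A proof is a tree whose internal nodes apply rules and whose leaves are closed goals. Its length is its number of nodes, and $L^*(\Gamma)$ is the shortest length. Taking the multiset of open goals as the state gives the MDP of Sonoda et al., with
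$$V_t^*(\Gamma)=\mathbf 1[L^*(\Gamma)\le t].$$

**Proposition 2.1 (Weakening).** *If $\Gamma\subseteq\Gamma'$, then $L^*(\Gamma')\le L^*(\Gamma)$. No rule is used twice on a branch, so a proof with $\ell$ leaves has length at most $(n+1)\ell$.*

**Pooled values.** Fix $B\ge2$ and a distribution $\nu$ on $\{1,\dots,B\}$. The *pooled value* is
$$V^\nu(\Gamma):=\mathbb E_{t\sim\nu}\,V_t^*(\Gamma).$$
Every nonincreasing $[0,1]$-valued function of $L^*$ that equals one at length $1$ and vanishes beyond $B$ has this form. The *log-uniform* pooling $\nu_{\log}$ is the law of $\lfloor B^\xi\rfloor$ with $\xi$ uniform on $[0,1]$. It gives
$$V^{\nu_{\log}}(\Gamma)=\bigl(1-\log_B L^*(\Gamma)\bigr)_+ .$$
Logarithms without a base are natural.

**Provers and statistical provability.** A workload $q_0$ is a distribution over instances, each equipped with a real-valued scorer $\widehat V$ on goals. A prover starts from $\Gamma_0$. Each *call* is a verifier call or a score evaluation at a goal that it has already produced. Returning to earlier goals is free. The prover succeeds when some of its accepted calls, one per node, form a proof of $\Gamma_0$.

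The prover may depend on $q_0$, which allows unlimited training on independent theorems. Except in Theorem 4.1, it learns about the drawn instance only through calls. We write $\mathrm{SP}^\pi_T(q_0)$ for the probability that prover $\pi$ succeeds within $T$ calls. The benchmark is
$$\mathrm{SP}_B^*(q_0)=q_0\bigl(L^*(\Gamma_0)\le B\bigr).$$

## 3. Proving with a Pooled Value Function

**Assumption 3.1 (Uniform accuracy).** For some $\varepsilon\in(0,1)$, every goal reachable from $\Gamma_0$ satisfies $|\widehat V(\Gamma)-V^\nu(\Gamma)|\le\varepsilon$.

Let $\mathsf T_\nu(n,B,\varepsilon)$ be the least budget $T$ such that every workload satisfying Assumption 3.1 admits a prover with $\mathrm{SP}_T^\pi(q_0)\ge\frac12\mathrm{SP}_B^*(q_0)$.

**Theorem 3.1 (Accuracy–budget law).** *Put $\Lambda:=\log B/\log(1/\varepsilon)$. Let $n\to\infty$ with $\varepsilon\to0$, $\varepsilon=n^{-o(1)}$, $\Lambda\to\infty$, and $\Lambda=n^{o(1)}$. Then*
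$$\min_\nu \mathsf T_\nu(n,B,\varepsilon)=n^{(1+o(1))\Lambda},$$
*and $\nu_{\log}$ attains this rate.*

The constant $\frac12$ plays no role. As the next two theorems show, the upper bound loses no success probability, while the lower bound drives it to zero.

**Theorem 3.2 (Upper bound).** *Suppose Assumption 3.1 holds for $\nu_{\log}$. Let $n\ge8$, let $h$ be an integer with $4\le h\le n$, and let $\delta\in(0,1]$. Set*
$$\kappa:=B^{2\varepsilon},\qquad \beta:=(1+\delta)\Bigl(1+\frac{\log 2n}{\log h}\Bigr),\qquad D:=\bigl\lceil h(1+1/\delta)\log\kappa\bigr\rceil .$$
*There is a deterministic prover that proves every instance with $L^*(\Gamma_0)\le B$ using at most*
$$1+\underbrace{(n+1)\min\{B,\kappa L^*(\Gamma_0)\}^{\beta}}_{\text{proof length}}\cdot\underbrace{(6n^2)^{D}}_{\text{search per step}}\tag{1}$$
*calls. In particular, $\mathrm{SP}_T^\pi(q_0)\ge\mathrm{SP}_B^*(q_0)$ whenever $T\ge1+(n+1)B^\beta(6n^2)^D$.*

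**Theorem 3.3 (Lower bound).** *Let $r,A$ be positive integers, and put*
$$N:=\lfloor n/A\rfloor,\qquad m:=\lfloor\varepsilon N^{1-1/r}/14\rfloor .$$
*Suppose $(34r/\varepsilon)^A\le B$ and $m\ge5rA/\varepsilon$. For every $\nu$ there is a workload satisfying Assumption 3.1, with $\mathrm{SP}_B^*(q_0)=1$, on which every prover has*
$$\mathrm{SP}_T^\pi(q_0)\le N^{-A/r}\qquad\text{for all }T<(m/A)^A .$$
*For $\nu=\nu_{\log}$, the rules can be taken to be unrestricted splits on variables.*

**Reading the law in bits.** A scorer with $b$ correct bits has $\varepsilon=2^{-b}$, and the exponent of $n$ is then about $(\log_2B)/b$. Doubling the number of correct bits takes the square root of the budget.

**The prover.** Suppose $L^*(\Gamma_0)\le B$. By weakening, every reachable goal has $L^*\le B$. The length estimate $\widehat L:=B^{1-\widehat V+\varepsilon}$ therefore satisfies
$$L^*(\Gamma)\le\widehat L(\Gamma)\le\kappa L^*(\Gamma).\tag{2}$$
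A single step may make too little progress for $\widehat L$ to detect. The prover therefore searches for a partial proof whose open leaves are all detectably easier than its root.

The procedure $\mathrm{Plan}_\tau(\Gamma,t)$ takes a conjectured length bound $t$ and a cutoff $\tau>0$. It either fails or returns a partial proof with weighted leaves.

1. If $t<1$, fail.
2. If $t\le\tau$, evaluate the scorer. Return $\Gamma$ as an open leaf of weight $t$ if $\widehat L(\Gamma)\le\kappa t$, and fail otherwise.
3. Repeat the following. Try `close` and all rules on the current goal, and take the first available option.
   - If the goal is closed, return the tree built so far, giving this leaf weight $1$.
   - If a unary rule applies, apply it and continue with its subgoal.
   - If a binary rule has a subgoal $\Gamma'$ on which $\mathrm{Plan}_\tau(\Gamma',t/h)$ succeeds, apply it. Attach the returned *side tree* at $\Gamma'$ and continue with the other subgoal.
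   - Otherwise, go to step 4.
4. For each applicable binary rule, with subgoals $\Gamma_1,\Gamma_2$, and each $i\in\{2,\dots,h-1\}$, run
$$\mathrm{Plan}_\tau(\Gamma_1,\,it/h)\qquad\text{and}\qquad \mathrm{Plan}_\tau(\Gamma_2,\,(h+1-i)t/h).$$
As soon as both succeed, apply the rule, attach both trees, and return. If no pair succeeds, fail.

The procedure $\mathrm{Prove}(\Gamma,R)$ runs $\mathrm{Plan}_\tau(\Gamma,R)$ with $\tau=R\kappa^{-(1+1/\delta)}$. It then runs $\mathrm{Prove}(\Gamma',\kappa\omega)$ at each open leaf $\Gamma'$ of weight $\omega$. The prover of Theorem 3.2 is $\mathrm{Prove}(\Gamma_0,\min\{B,\widehat L(\Gamma_0)\})$.

**Proof ingredients.** For the upper bound, weakening makes the commitments in step 3 safe. They may all be useless, but a power potential pays for $n$ small side trees. Each guess in step 4 shrinks $t$, which limits the search depth to $D$.

For the lower bound, we build stages that each have a short proof using a hidden random key and a long proof without it. We fit the stages to $\nu$ so that partial progress on a key moves the pooled value by at most $\varepsilon$. The value has total variation at most one, so it can obstruct this fitting only $O(1/\varepsilon)$ times. Appendix A gives the full proofs.

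**Corollary 3.1 (Keeping only $M$ horizons).** *Suppose the prover receives the exact values $V^*_{t_1},\dots,V^*_{t_M}$ at $M$ horizons fixed in advance. In the regime of Theorem 3.1 with $\varepsilon=1/M$, the optimal budget over all choices of horizons is $n^{(1+o(1))\log B/\log M}$. Geometrically spaced horizons attain it.*

## 4. What the Law Says About Agentic Provers

**Greedy proving needs more accuracy.** The shortest length of a proof state is the sum of the shortest lengths of its goals. Accordingly, the *greedy prover* closes a goal when it can, and otherwise applies a rule minimizing the sum of $\widehat L$ over the subgoals. It uses $O(n)$ calls per node.

**Proposition 4.1 (Cost of greedy proving).** *Let $\nu=\nu_{\log}$ and $\eta:=B^{2\varepsilon}-1$. Consider instances with $L^*(\Gamma_0)\le B$ that satisfy Assumption 3.1.*

1. *If $\eta<1$, the greedy proof has at most $eB^s$ leaves, where $s=\max\{1,\log n/\log(1/\eta)\}$.*
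2. *Let $H=\lfloor1/\eta\rfloor+1$. If a positive integer $A$ satisfies $2(H+1)^A\le B$ and $\lfloor n/A\rfloor>H$, then on some instance the greedy proof has at least $(\lfloor n/A\rfloor-H)^A$ leaves.*
3. *If $\eta>2$ and $B\ge3$, then on some instance the greedy proof has $2^n$ leaves.*

In the regime of Theorem 3.1, suppose also that $\varepsilon\log B\to0$. Parts 1 and 2 then show that the worst-case greedy cost is
$$n^{(1+o(1))\,\log B/\log(1/(\varepsilon\log B))}.$$
Greedy proving thus wastes about $\log_2\log B$ bits of the scorer's accuracy. The planning procedure makes use of them.

**Learned proof length is controlled by optimal proof length.** Sonoda et al. observe that, without further assumptions, their bound must involve the learned prover's average length $\mathrm{Len}^\pi$, its expected number of calls. Cumulativity is a sufficient further assumption. On a workload with $L^*\le B$ almost surely, averaging (1) gives
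$$\mathrm{Len}^\pi(q_0)\le1+(n+1)(6n^2)^D\kappa^\beta\;\mathbb E_{q_0}\bigl[L^*(\Gamma_0)^\beta\bigr].$$
The right side does not involve the occupancy of the learned prover.

**Reading the theorem need not help.** Theorem 3.3 hides information inside the verifier, whereas a real prover sees the statement. We can remove this difference under a computational assumption.

**Assumption 4.1 (Sparse syndromes are pseudorandom).** For every $\theta\in(0,1)$ there is $c_\theta>0$ such that the following holds for all sufficiently large constants $w$. Let $G\in\mathbb F_2^{\lceil N^\theta\rceil\times N}$, a $w$-subset $P\subseteq[N]$, and a vector $z$ be independent and uniform. As $N\to\infty$, circuits of size $N^{c_\theta w}$ distinguish $(G,G\mathbf 1_P)$ from $(G,z)$ with advantage $o(1)$.

For comparison, information-set decoding (Prange, 1962) takes time $N^{(1-\theta)w+O(1)}$. The assumption asks only for some exponent linear in $w$.

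**Theorem 4.1 (Public verifiers).** *Suppose Assumption 4.1 holds. For each $\gamma\in(0,1/4)$ there is $C_\gamma\ge1$ with the following property. Fix $\varepsilon,B,\nu$ such that*
$$A:=\lfloor\log B/\log(C_\gamma/\varepsilon)\rfloor\ge1 .$$
*For all large $n$ there are workloads satisfying Assumption 3.1, with $\mathrm{SP}_B^*=1$, whose verifiers are polynomial-time programs of polynomial size. Every prover that is given this program, runs in time $n^{A/\gamma}$, and makes at most $n^{(1-\gamma)A}$ calls succeeds with probability $o(1)$.*

## 5. Easy and Hard Accuracy Regimes

The table gives worst-case budgets for log-uniform pooling when $B=n$.

| Error $\varepsilon$ | Best prover | Greedy prover |
|---|---|---|
| small constant | $n^{\Theta(\log n/\log(1/\varepsilon))}$ | at least $2^n$ |
| $(\log n)^{-c}$, $0<c<1$ | $n^{(1+o(1))\log n/(c\log\log n)}$ | at least $2^n$ |
| $(\log n)^{-c}$, $c>1$ | $n^{(1+o(1))\log n/(c\log\log n)}$ | $n^{(1+o(1))\log n/((c-1)\log\log n)}$ |
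| $n^{-c}$, $0<c\le1$ | $n^{O(1/c)}$ | $n^{O(1/c)}$ |

The first entry follows from Theorem 3.2 with $h=\lceil\varepsilon^{-1/2}\rceil$ and $\delta=1$, and from Theorem 3.3 with $r=2$. The others follow from Theorem 3.1 and Proposition 4.1.

**When is a polynomial budget possible?** For $B=n^{\Theta(1)}$, a polynomial budget suffices exactly when $\varepsilon\le n^{-\Omega(1)}$. Proposition 4.1 gives sufficiency. Theorem 3.1 gives necessity, since decreasing $\varepsilon$ can only decrease $\mathsf T_\nu$. In particular, knowing every shortest proof length to within one percent corresponds to $\varepsilon=\Theta(1/\log n)$, and still leaves a budget of $n^{\Theta(\log n/\log\log n)}$.

**Scaling-law viewpoint.** A label $V_t^*(\Gamma)$ with $t\sim\nu$ is binary and has mean $V^\nu(\Gamma)$. Suppose regression on $N_{\rm lab}$ such labels achieves $\varepsilon=N_{\rm lab}^{-1/(d+2)+o(1)}$, the rate that Sonoda et al. obtain for well-specified Lipschitz targets in dimension $d$. In the regime of Theorem 3.1, the test-time budget then obeys
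$$\log T\cdot\log N_{\rm lab}=(1+o(1))\,(d+2)\log n\,\log B .$$
Training and inference trade off along a hyperbola in log–log coordinates. This is optimal among guarantees that use only the scorer's uniform error.

## 6. Related Work

**Value-guided theorem proving.** The MDP, the depth-wise values, and statistical provability are due to Sonoda et al. (2026). Their theorem covers general verifier MDPs with a separate scorer for every horizon. Coarse length and cost predictors are used empirically by Polu et al. (2022) and Jain et al. (2026).

**Proof search without a scorer.** Ehrenfeucht and Haussler (1989) and Beame and Pitassi (1996) find decision trees and tree-like resolution proofs in time $n^{O(\log B)}$. Their idea of solving the smaller branch and committing to the other is our step 3. For $h=2$ and no scorer, our planning procedure is essentially theirs. Li et al. (2020) combine greedy choices with bounded exhaustive search for a different decision-tree objective.

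Hardness results include those of Alekhnovich and Razborov (2008), de Rezende (2021), and Koch et al. (2023). Amplifying a covering gap into a tree-size gap, as our stages do, is a theme of that literature. These results do not provide the algorithm with an approximation to the optimal size.

**Search with inaccurate scores.** Dinh et al. (2007) analyze A* with relative heuristic error, where the cost remains exponential in a fraction of the solution depth. Cheng and Basu (2026) show that arbitrarily small errors in strong-branching scores can enlarge a branch-and-bound tree exponentially, and they advocate targets aligned with tree size. Our results quantify what such a target provides in a cumulative calculus. Rohatgi et al. (2025), Zhu and Lu (2026), and Golowich et al. (2026) study sampling with approximate values of a base policy, which is a different target and a different task.

**Hidden-set lower bounds.** Hiding a random set from a value oracle is a standard method in submodular optimization (Svitkina and Fleischer, 2011; Horel and Singer, 2016). Testing containment of a hidden set by linear algebra is related to the obfuscation of "small superset" functions (Bartusek et al., 2019).

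**Positioning.** To our knowledge, the dependence of the proof-search budget on the accuracy of a shortest-length predictor had not been determined, even for tree-like resolution. The new ingredients are a planning procedure whose progress absorbs the scorer's error, and a hard family that adapts to an arbitrary value scale.

## 7. Conclusion

In a cumulative calculus, one pooled value function can replace all $B$ depth-wise functions at a budget of $n^{(1+o(1))\log B/\log(1/\varepsilon)}$. Logarithmic proof length is an asymptotically optimal regression target among pooled values. At low accuracy, using it well requires planning beyond one step.

**Limitations.** Proofs are trees, scores are attached to single goals, and the pool of rules for each theorem is finite. The lower bounds use adversarial errors within the allowed tolerance, so they are not sample-complexity bounds for particular learners. We do not determine the optimal polynomial exponent when $\varepsilon=n^{-\Theta(1)}$. Theorem 4.1 is conditional, while the other theorems are unconditional.

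**Future work.** It would be useful to find the corresponding law when subproofs can be shared, and to know how much independent scoring errors help.

## Appendix A. Technical Details and Proofs

### A.1 Proof of the weakening proposition

We may assume $L^*(\Gamma)<\infty$, and we use induction on $L^*(\Gamma)$. If $\Gamma$ is closed, so is $\Gamma'$. Otherwise, consider the first rule in a shortest proof of $\Gamma$.

If it applies to $\Gamma'$, each new subgoal contains the corresponding old one, and induction gives the claim. If it does not apply, then some $\Delta_b\subseteq\Gamma'$, because its domain is upward closed. Thus $\Gamma'$ contains the subgoal $\Gamma\cup\Delta_b$, and induction applies again.

After a rule is used, every descendant goal contains one of its sets $\Delta_b$. The rule therefore cannot be used again on that branch. ∎

### A.2 Proof of the upper bound

Put $\alpha:=1+\log(2n)/\log h$, so that $\beta=(1+\delta)\alpha$. Since $h\ge4$ and $n\ge8$,
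$$h^\alpha=2nh,\qquad 2^\alpha\le2\sqrt{2n}\le n.\tag{3}$$

**Lemma A.1 (Planning).** *Suppose (2) holds at all reachable goals.*

1. *If $L^*(\Gamma)\le t$, then $\mathrm{Plan}_\tau(\Gamma,t)$ succeeds.*
2. *Whenever it succeeds, its leaf weights satisfy $\sum\omega^\alpha\le t^\alpha$. Each open leaf $\Gamma'$ has $\omega\le\tau$ and $L^*(\Gamma')\le\kappa\omega$.*
3. *If $t(1-1/h)^d\le\tau$ for an integer $d\ge0$, it makes at most $(6n^2)^d$ calls.*

*Proof.* Every recursive invocation has parameter at most $(1-1/h)t$, so we may use induction on $d$. For $t\le\tau$ or $t<1$, all claims follow from (2) and $L^*\ge1$. Assume now that $t>\tau$ and $t\ge1$.

*Part 1.* By weakening, the current goal has $L^*\le t$ throughout step 3. Suppose step 4 is reached. The current goal is not closed and no unary rule applies. Its shortest proof therefore starts with a binary rule, whose subgoals have shortest lengths $L_1,L_2$ with $L_1+L_2<t$.

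Let $i=\lceil hL_1/t\rceil\in\{1,\dots,h\}$. Then
$$L_1\le it/h,\qquad L_2<t-L_1<(h+1-i)t/h .$$
If $i=1$ or $i=h$, one subgoal has length at most $t/h$. By induction, step 3 would then have continued. Hence $2\le i\le h-1$, and by induction the corresponding pair in step 4 succeeds.

*Part 2.* Open leaves are created only in step 2, where $L^*\le\widehat L\le\kappa\omega$. There are at most $n$ side trees. By induction and (3), they contribute at most $n(t/h)^\alpha=t^\alpha/(2h)$ to the sum.

If the procedure ends in step 4, convexity in $i$ bounds the contribution of the last two trees by
$$t^\alpha\bigl[(2/h)^\alpha+(1-1/h)^\alpha\bigr]\le t^\alpha\Bigl[\frac1{2h}+1-\frac1h\Bigr].$$
The total is then at most $t^\alpha$.

Suppose instead that it ends at a closed leaf. If there is no side tree, the sum is $1\le t^\alpha$. If there is one, then $t/h\ge1$, and the sum is at most $(n+1)(t/h)^\alpha\le t^\alpha$.

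*Part 3.* Step 3 has at most $n+1$ rounds. Each uses at most $n+1$ verifier calls and $2n$ recursive invocations. Step 4 uses at most $2n(h-2)$ further invocations. Since $h\le n$, the cost is at most
$$2n^2+4n^2(6n^2)^{d-1}\le(6n^2)^d. \qquad ∎$$

**Proof of Theorem 3.2.** We claim that if $L^*(\Gamma)\le R$, then $\mathrm{Prove}(\Gamma,R)$ returns a proof with at most $R^\beta$ leaves. We use induction on $|U\setminus\Gamma|$.

Planning succeeds by Lemma A.1. Since $R>\tau$, every open leaf strictly contains $\Gamma$. An open leaf of weight $\omega$ has $L^*\le\kappa\omega$. By induction, the number of leaves in its completed proof is at most
$$(\kappa\omega)^\beta\le\omega^\alpha\kappa^\beta\tau^{\delta\alpha}=\omega^\alpha R^{\delta\alpha},$$
where the equality uses $\tau=R\kappa^{-(1+1/\delta)}$. A closed leaf contributes $1$, which is also at most $\omega^\alpha R^{\delta\alpha}$. Summing with Lemma A.1(2) gives at most $R^{\alpha}R^{\delta\alpha}=R^\beta$ leaves, as claimed.

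By (2), the initial value of $R$ lies between $L^*(\Gamma_0)$ and $\min\{B,\kappa L^*(\Gamma_0)\}$. The final proof has at most $(n+1)R^\beta$ nodes, and distinct invocations of $\mathrm{Prove}$ start at distinct nodes. Each spends at most $(6n^2)^D$ calls on planning, because
$$(1-1/h)^D\le e^{-D/h}\le\kappa^{-(1+1/\delta)}.$$
Adding the initial score evaluation gives (1). ∎

### A.3 Staged instances

Fix positive integers $m\le N$ and pairs $(a_k,H_k)$ of positive integers with $H_k\le m$, for $k=1,\dots,K$. Stage $k$ has $N$ *columns* of $a_k$ Boolean variables each, and a *key* $P_k\subseteq[N]$ of size $H_k$.

Goals are sets of literals, and $\Gamma_0=\emptyset$. For a given goal, let $z_k$ be the number of negative literals from stage $k$. Let $S_k$ be the set of columns of stage $k$ that contain a positive literal. Stage $k$ is *resolved* if
$$z_k\ge a_k,\qquad\text{or}\qquad |S_k|\ge m,\qquad\text{or}\qquad P_k\subseteq S_k.\tag{4}$$
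A variable of stage $k$ may be split once all stages above $k$ are resolved. A goal is closed when all stages are resolved. These conditions are upward closed, so they define a cumulative calculus with $N\sum_ka_k$ rules.

The *decoy instance* omits the third condition in (4), so it does not depend on the keys. In both instances, a proof with $\ell$ leaves has length $2\ell-1$.

**Lemma A.2 (Exact proof sizes).** *At a reachable goal, put*
$$b_k=(a_k-z_k)_+,\qquad c_k=\min\{|P_k\setminus S_k|,\,(m-|S_k|)_+\}.$$
*The minimum number of leaves in a proof of this goal is*
$$\ell(\Gamma)=\prod_{k=1}^K\binom{b_k+c_k}{b_k}.\tag{5}$$
*Every proof of the decoy instance has at least $\prod_k\binom{a_k+m}{a_k}$ leaves.*

*Proof.* A factor equals one exactly when its stage is resolved. A split changes only the factor of its own stage.

In an unresolved stage, the negative child has parameters $(b_k-1,c_k)$. The positive child has parameters $(b_k,c')$ with $c'\ge c_k-1$. By Pascal's identity, the children's products sum to at least the parent's. In a resolved stage, each child has the parent's product. Hence (5) is a lower bound. The same argument with $c_k=(m-|S_k|)_+$ proves the claim about the decoy.

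For equality, take the highest unresolved stage $k$ and a column in $P_k\setminus S_k$. None of its variables is positive and fewer than $a_k$ are negative, so one is unassigned. Splitting it gives $c'=c_k-1$, and Pascal's identity holds exactly. Induction on the product completes the proof. ∎

### A.4 Fitting the stages to the value scale

Let $\psi(\ell):=\nu(\{t:t\ge2\ell-1\})$. This is the pooled value of a goal whose smallest proof has $\ell$ leaves. It is nonincreasing and takes values in $[0,1]$. The *drop* of an integer interval $[x,y]$ is $\psi(x)-\psi(y)$. Call the interval *light* if its drop is at most $\varepsilon$. Given stage parameters, write
$$u_k:=\prod_{i<k}\binom{a_i+H_i}{a_i}.$$

**Lemma A.3 (Choice of stages).** *For all positive integers $A$ and $j$, there are stage parameters with each $H_k$ a multiple of $j$ such that*
$$\sum_ka_k=A,\qquad\sum_kH_k\le5j/\varepsilon,$$
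*and each stage satisfies one of the following:*

- *(i) the interval $[u_k,u_{k+1}]$ is light;*
- *(ii) $a_k=1$ and the interval $[u_k(1+H_k-j),\,u_k(1+H_k)]$ is light.*

*Proof.* We choose the stages in increasing order, stopping when the $a_k$ sum to $A$. Given $u_k$, let $w_k$ be the least $w\ge1$ for which
$$[u_k(1+(w-1)j),\;u_k(1+wj)]$$
is light. It exists because the drops of these intervals sum to at most one. Set $H_k=w_kj$.

If $w_k\ge2$, set $a_k=1$, which gives (ii). If $w_k=1$, let $a_k$ be the largest $a\le A-\sum_{i<k}a_i$ for which $[u_k,u_k\binom{a+j}{a}]$ is light. The value $a=1$ qualifies, and this choice gives (i).

It remains to bound $\sum_kw_k$. If $w_k\ge2$, the drop of $[u_k,u_{k+1}]$ exceeds $(w_k-1)\varepsilon\ge w_k\varepsilon/2$. These stages therefore contribute at most $2/\varepsilon$.

If $w_k=1$ and $k<K$, the value $a_k+1$ was within the allowed range but was rejected. Moreover,
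$$u_k\binom{a_k+1+j}{a_k+1}=u_{k+1}\,\frac{a_k+1+j}{a_k+1}\le u_{k+1}(1+j)\le u_{k+2}.$$
So the drop of $[u_k,u_{k+2}]$ exceeds $\varepsilon$. The drops of these intervals sum to at most two, so there are at most $2/\varepsilon$ such stages.

Allowing for the last stage gives $\sum_kw_k\le4/\varepsilon+1\le5/\varepsilon$. ∎

### A.5 Proof of the lower bound

**The workload.** Apply Lemma A.3 with $j=rA$. Then $H_k\le5j/\varepsilon\le m$, and the staged instance has $AN\le n$ rules. Draw the keys independently and uniformly. By Lemma A.2 and Vandermonde's identity,
$$\ell(\Gamma_0)=\prod_k\binom{a_k+H_k}{a_k}\le\binom{A+\sum_kH_k}{A}\le\bigl(e(1+5r/\varepsilon)\bigr)^A\le(17r/\varepsilon)^A .$$
Thus $L^*(\Gamma_0)\le(34r/\varepsilon)^A\le B$. In contrast, every proof of the decoy has at least $\prod_k(m/a_k)^{a_k}\ge(m/A)^A$ leaves.

**The scorer.** Call a goal *revealing* if, for some $k$,
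$$|S_k|<m\qquad\text{and}\qquad|S_k\cap P_k|\ge j .$$
Since $H_k\ge j$, a nonrevealing goal has the same resolved stages in the real and decoy instances. The two verifiers therefore agree on it.

Let $\ell^0$ be the product (5) with each $c_k$ replaced by
$$c_k^0=\min\{H_k,\,(m-|S_k|)_+\}.$$
This quantity does not depend on the keys. Define $\widehat V=\psi(\ell^0)$ at nonrevealing goals and $\widehat V=\psi(\ell)$ at revealing goals.

We check Assumption 3.1 at a reachable nonrevealing goal. If it is closed, then $\ell=\ell^0=1$. Otherwise, let $k$ be its highest unresolved stage. Higher stages contribute a factor of one to both products, and lower stages are untouched. Hence
$$\ell=u_k\binom{b_k+c_k}{b_k},\qquad \ell^0=u_k\binom{b_k+c_k^0}{b_k},\qquad 1\le b_k\le a_k .$$
If $c_k\ne c_k^0$, then $c_k=|P_k\setminus S_k|$, and so
$$H_k-j<c_k<c_k^0\le H_k.\tag{6}$$
In either case of Lemma A.3, the numbers $\ell$ and $\ell^0$ then lie in one light interval. Thus $|\psi(\ell)-\psi(\ell^0)|\le\varepsilon$.

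**The coupling.** Fix the prover's random choices. Run it for $T<(m/A)^A$ calls on the decoy instance with scorer $\psi(\ell^0)$. This run fails, is independent of the keys, and produces at most $2T$ goals besides the root. If none of them is revealing, the real run is identical and also fails.

For a fixed set $S$ with $|S|<m$,
$$\mathbb P(|S\cap P_k|\ge j)\le\binom{H_k}{j}\Bigl(\frac mN\Bigr)^j\le\Bigl(\frac{5em}{\varepsilon N}\Bigr)^j\le N^{-j/r}=N^{-A}.$$
There are at most $A$ stages. A union bound shows that the success probability is at most
$$2TAN^{-A}\le2(m/N)^A\le N^{-A/r}.$$

**Unrestricted splits.** For $\nu_{\log}$, use instead a single stage with $a_1=A$ and $H_1=\lfloor5j/\varepsilon\rfloor$. Every split now has unrestricted domain, and only the accuracy check changes.

We have $H_1-j\ge3j/\varepsilon$. When $c_1\ne c_1^0$, inequality (6) gives
$$\frac{\ell^0}{\ell}=\prod_{i=1}^{b_1}\frac{c_1^0+i}{c_1+i}\le(1+\varepsilon/3)^A .$$
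The function $x^2/(2x-1)$ is increasing for $x\ge1$, and $\log B\ge A$. Therefore
$$\frac{2\ell^0-1}{2\ell-1}\le\Bigl(\frac{\ell^0}{\ell}\Bigr)^2\le e^{2\varepsilon A/3}\le B^\varepsilon .$$
The two pooled values differ by at most $\varepsilon$. This completes the proof of Theorem 3.3. ∎

### A.6 Proofs of the main theorem and its corollary

**Proof of Theorem 3.1.** Put $\lambda=\log(1/\varepsilon)$. Then $\lambda\to\infty$, $\lambda=o(\log n)$, and $\log B=\lambda\Lambda$.

For the upper bound, take $\delta=1/\lambda$ and $h=\lfloor e^\lambda/\lambda^3\rfloor$ in Theorem 3.2. Eventually $4\le h\le n$, and $\log h=(1-o(1))\lambda$. Hence
$$\beta\log B=(1+o(1))\Lambda\log n,\qquad D\le1+\frac{2(1+\lambda)\Lambda}{\lambda^2}=o(\Lambda).$$
The budget (1) is therefore at most $n^{(1+o(1))\Lambda}$.

For the lower bound, take $r=\lceil\lambda\rceil$ and $A=\lfloor\log B/\log(34r/\varepsilon)\rfloor$ in Theorem 3.3. Then $A=(1-o(1))\Lambda$. Both $N$ and $m/A$ equal $n^{1-o(1)}$, while $5rA/\varepsilon=n^{o(1)}$. So the hypotheses eventually hold. Also $N^{-A/r}\to0$, because $r=o(\log N)$. Thus
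$$\mathsf T_\nu\ge(m/A)^A=n^{(1-o(1))\Lambda}$$
uniformly in $\nu$. ∎

**Proof of Corollary 3.1.** With $t_i=\lfloor B^{i/M}\rfloor$, the average $M^{-1}\sum_iV^*_{t_i}$ is within $1/M$ of $V^{\nu_{\log}}$. This gives the upper bound.

Conversely, given any horizons, let $\nu$ be the law of $t_i$ for a uniform index $i$. Rounding a scorer with error $1/(3M)$ recovers the number of indices with $t_i\ge L^*$, and hence every $V^*_{t_i}$. The lower bound for this $\nu$ therefore applies to any prover that uses the exact values. ∎

### A.7 Proof of the greedy bounds

Here $\kappa=1+\eta$. Every function $\widehat L$ satisfying (2) comes from a scorer satisfying Assumption 3.1.

*Part 1.* At a goal of shortest length $L$, let $L_b$ be the shortest lengths of the greedy subgoals. Weakening gives $L_b\le L$. Comparing with an optimal rule and using (2) gives $\sum_bL_b\le(1+\eta)L$. By convexity,
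$$\sum_bL_b^s\le(1+\eta^s)L^s\le(1+1/n)L^s .$$
The proof has depth at most $n$, and each leaf has $L^*=1$. It therefore has at most $(1+1/n)^nB^s\le eB^s$ leaves.

*Part 2.* Use $A$ stages with $a_k=1$, $H_k=H$, and $m=N=\lfloor n/A\rfloor$. By Lemma A.2, $L^*(\Gamma_0)=2(H+1)^A-1\le B$. Set $\widehat L=L^*$ at goals where no variable in a key column is assigned, and $\widehat L=\kappa L^*$ elsewhere.

Consider a goal of the first kind with highest unresolved stage $k$, and write $u=u_k$. The possible splits have the following total scores.

- A non-key variable of stage $k$ gives $2u(H+2)-2$.
- A key variable of stage $k$ gives $\kappa(2u(H+1)-2)$. This is larger, since $\eta(2u(H+1)-2)\ge2\eta uH>2u$.
- A variable of a resolved stage gives at least $4u(H+1)-2$, which is also larger.

Greedy therefore splits all $N-H$ non-key variables of stage $k$ along the positive branch. Each negative child resolves the stage with no key variable assigned. Induction over the stages gives at least $(N-H)^A$ leaves.

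*Part 3.* Take unrestricted splits on $n$ variables, and declare a goal closed when the first variable is assigned. Every other goal has $L^*=3$. Set $\widehat L=\kappa$ at closed goals and $\widehat L=3$ elsewhere.

Splitting the first variable has total score $2\kappa>6$, and any other split has total score $6$. Greedy splits the first variable last on every branch, which produces $2^n$ leaves. ∎

### A.8 Proof of the public-verifier theorem

Let $r\ge8/\gamma$ be a large even integer, depending only on $\gamma$ and fixed below. Put $C_\gamma=34r$ and $j=rA$. Use the stages and scorer of Section A.5, now with
$$N=\lfloor n/A\rfloor,\qquad m=\lfloor N^{1-\gamma/2}\rfloor .$$
The stage parameters do not depend on $n$. For large $n$ we have $H_k\le m$, so the accuracy check and the bound $L^*(\Gamma_0)\le B$ remain valid. We also have $(m/A)^A>n^{(1-\gamma)A}$.

**The public program.** For each stage, draw a uniform binary matrix $G_k$ with $N$ columns and $\lceil N^\theta\rceil$ rows, where $\theta=1-\gamma/4$. Publish $G_k$ and $y_k=G_k\mathbf 1_{P_k}$.

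The probability that some set of at most $2m$ columns of some $G_k$ is linearly dependent is at most $K(N+1)^{2m}2^{-N^\theta}=o(1)$. The workload conditions on this not happening. Then, for $|S_k|<m$, we have $P_k\subseteq S_k$ exactly when $y_k$ lies in the span of the columns indexed by $S_k$. Gaussian elimination thus evaluates (4) from the public data.

**The reduction.** The conditioning changes probabilities by $o(1)$, so we ignore it. Give the prover the public data, but answer its calls using the decoy verifier and $\psi(\ell^0)$. This run cannot succeed within the budget. As in Section A.5, it suffices to show that it produces a revealing goal with probability $o(1)$.

Fix a stage $k$. Up to total variation distance $o(1)$, we may take $P_k=P'\cup P''$ and
$$y_k=G_k\mathbf 1_{P'}+G_k\mathbf 1_{P''},$$
where $P'$ and $P''$ are independent uniform sets of size $H_k/2$. Let $E$ be the event that some produced goal has $|S_k|<m$ and $|S_k\cap P'|\ge j/2$. By symmetry, a goal that is revealing at stage $k$ occurs with probability at most $2\mathbb P(E)+o(1)$.

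Given a challenge $(G_k,z)$, a distinguisher samples $P'$ and the other stages. It sets $y_k=G_k\mathbf 1_{P'}+z$, simulates the run, and tests $E$. The finitely many possible scores and the best choice of its random bits can be hard-wired. The resulting circuit has size $N^{O(A/\gamma)}$, with an absolute constant in the exponent.

Since $H_k/2\ge rA/2$, we can fix $r$ large enough that Assumption 4.1 applies with $w=H_k/2$ to circuits of this size. Replacing $G_k\mathbf 1_{P''}$ by a uniform vector therefore changes $\mathbb P(E)$ by $o(1)$.

After this replacement, the prover's view is independent of $P'$. A union bound over the produced goals shows that $E$ now has probability at most
$$2n^{(1-\gamma)A}\binom{H_k/2}{j/2}\Bigl(\frac mN\Bigr)^{j/2}=O\bigl(N^{A-\gamma rA/4}\bigr)=o(1).$$
Summing over the constantly many stages proves Theorem 4.1. ∎
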